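# The Complexity of Continuous State Stochastic Control When Cell Probabilities Are Available

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Lipschitz and mixing conditions, Chow and Tsitsiklis showed that computing the optimal cost function of a discounted problem to accuracy $\epsilon$ from values of the transition density takes $\Theta(\delta^{-(2n+m)})$ operations. Here $\delta=(1-\alpha)\epsilon$, $\alpha$ is the discount factor, and $n,m$ are the dimensions of the state and the control. We study deterministic algorithms that may instead ask for the probability of moving into a grid cell. For mixing problems with Lipschitz costs and with transition laws that are Lipschitz in total variation, the complexity becomes $\Theta(\delta^{-(n+m)})$ when $m\ge1$. With a one-dimensional state and finitely many controls, it falls from $\Theta(\delta^{-2})$ to $\Theta(\delta^{-1}\log^2\delta^{-1})$. With finitely many controls and fixed $\alpha$, it is $\Theta(\epsilon^{-n}\log^{n+1}\epsilon^{-1})$ in every dimension. The algorithm applies multigrid successive approximation to a sparse Markov model that generates the next state one binary digit at a time.

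## 1 Introduction

This paper asks how the work needed to solve a discounted dynamic programming problem depends on the form in which its dynamics are supplied.

The question is easiest to see when the state space is $[0,1]$ and there are finitely many controls. For a Lipschitz, mixing problem, accuracy $\epsilon$ calls for a grid with about $1/\delta$ points, where $\delta=(1-\alpha)\epsilon$. Each transition matrix then has about $\delta^{-2}$ entries. Chow and Tsitsiklis [Chow 88] gave a multigrid algorithm with $O(\delta^{-2})$ operations. They proved it optimal by hiding small perturbations between the points at which an algorithm samples the transition density. With $n$ state variables and $m$ continuous control variables, the exponent is $2n+m$ ([Chow 89], [Chow 91]).

Transition matrices are often built in another way. Their entries are probabilities of intervals, found by differencing a distribution function [Tauch 86]. Aggregated models are also defined through probabilities of cells ([Whitt 78], [Saldi 17]). Such a number depends on the density over a whole cell, so the lower bound no longer applies. Is the full matrix still needed?

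We show that it is not. If a cell probability costs one unit of work, the exponent drops from $2n+m$ to $n+m$. For $m\ge1$, the whole problem is solved with a constant amount of work per discretized state-control pair, which is optimal. For $n=1$ and $m=0$, the complexity is $\Theta(\delta^{-1}\log^2\delta^{-1})$, jointly in $\alpha$ and $\epsilon$. For fixed $\alpha$, the logarithms in this bound remain necessary even if the distribution function can be evaluated at arbitrary points.

The algorithm generates the next state digit by digit, and forgets digits of the present state as it proceeds. Late digits have little effect on the cost, so they can be drawn using coarse knowledge of the present state. The resulting model has few transitions, and all its weights are probabilities. It therefore keeps the monotonicity and contraction properties of dynamic programming.

The closest earlier work concerns linear integral equations. For smooth kernels, hyperbolic cross methods use Galerkin coefficients to obtain a similar saving ([Perev 91], [Frank 96]). The trade between the resolutions of two variables is taken from that literature. Those methods use signed expansions. Ours is nonnegative, allows a minimization over controls, and needs no smoothness in the next state, nor even a density. Its graph has the layout of the butterfly algorithms for oscillatory kernels [Michi 96]. The multigrid schedule is that of [Chow 88]. Randomization is a different way around the density lower bound [Rust 97]; all algorithms here are deterministic.

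Our main lower bound adapts the Riesz products used in discrepancy theory by Halász [Halas 81]. Related lower bounds for cubature on sparse grids appear in [Dung 13] and [Temly 14].

Sections 2 and 3 give the discretization and the algorithm. Section 4 proves the lower bounds, and Section 5 tabulates the results.

## 2 Problem Formulation

### 2.1 Description of the Model

Let $S=[0,1]^n$ and $C=[0,1]^m\times\{1,\dots,N\}$, where $n\ge1$ and $m\ge0$. Put $d=n+m$. A state-control pair $z=(x,u)$ is a point of $[0,1]^d$ together with a *label* in $\{1,\dots,N\}$. At $z$, a cost $g(z)$ is paid and the next state is drawn from a probability measure $P(\cdot|z)$. We write $P(y|z)$ for its density when there is one. Let $J_*$ be the optimal discounted cost. The task is to find $J$ with $\|J-J_*\|_\infty\le\epsilon$.

We use $|\cdot|$ for the maximum norm of a vector and for the volume of a set. The total variation norm is $\|\cdot\|_1$, and $\|J\|_Q=\sup J-\inf J$.

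A *cell of level $j$* is a dyadic cube of side $2^{-j}$. Cells are half-open, except at the upper boundary of the unit cube, so that each level is a partition. The lowest corner of a cell $c\subset S$ is $y_c$.

An algorithm may evaluate $g$. It learns about $P$ from the **cell oracle**, which takes a pair $z$ and a cell $c\subset S$ of any level and returns $P(c|z)$. A cell query can be answered from $2^n$ values of the distribution function.

As in [Chow 88], each query, arithmetic operation and comparison on real numbers has unit cost. The complexity is the worst-case cost of the best deterministic, possibly adaptive, algorithm. Throughout,

$$\tfrac12\le\alpha<1,\qquad \delta=(1-\alpha)\epsilon,$$

and $\epsilon$ is sufficiently small. Implied constants, and the threshold for $\epsilon$, depend only on $n,m,N$ and the constants $K,\rho$ below.

### 2.2 Assumptions

Fix $K\ge1$ and $0<\rho\le\frac12$.

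**Assumption 2.1** *If $z$ and $z'$ have the same label, then*

$$|g(z)-g(z')|\le K|z-z'|,\qquad \|P(\cdot|z)-P(\cdot|z')\|_1\le K|z-z'|.$$

**Assumption 2.2** *For all $z,z'$, we have $\|P(\cdot|z)-P(\cdot|z')\|_1\le2(1-\rho)$.*

This mixing condition follows from the accessibility condition $\int\inf_zP(y|z)\,dy\ge\rho$ of [Chow 88]. That paper also makes the following assumption.

**Assumption 2.3** *There is a density, and $|P(y|z)-P(y'|z)|\le K|y-y'|$.*

The algorithm needs only Assumptions 2.1 and 2.2. The lower bounds hold under all three assumptions, with $K=1$ and accessibility rate at least $\frac12$.

### 2.3 Dynamic Programming Equation

The operator

$$TJ(x)=\min_{u\in C}\Big\{g(x,u)+\alpha\int J(y)\,P(dy|x,u)\Big\}$$

is an $\alpha$-contraction in the supremum norm, with fixed point $J_*$ [Denar 67]. Let $H(x,u)$ be the expression in braces for $J=J_*$. Any signed measure $\nu$ of total mass zero satisfies

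$$\Big|\int J\,d\nu\Big|\le\tfrac12\|\nu\|_1\|J\|_Q. \tag{1}$$

Hence $|H(x,u)-H(x',u)|\le K+(1-\rho)\|J_*\|_Q$, and minimizing over $u$ gives

$$\|J_*\|_Q\le K/\rho. \tag{2}$$

By (1) and Assumption 2.1, $J_*$ is then Lipschitz with constant $\Lambda=K+K^2/(2\rho)$.

### 2.4 A Sparse Discretization

Let $[z]_p$ be the lowest corner of the level-$p$ cell of $[0,1]^d$ that contains $z$, with the label of $z$ retained. For a cell $c\subset S$ and one of its $2^n$ children $c'$, define

$$q(c'|c,z)=P(c'|z)/P(c|z).$$

If $P(c|z)=0$, use the value $2^{-n}$.

Let $b$ be the least integer with $2^b\ge4K/\rho$. Put $\theta=1$ if $m=0$, and $\theta=(n+m/2)/d$ if $m\ge1$. For a *depth* $L\ge1$, set

$$p_j=L+b-\lfloor\theta j\rfloor,\qquad j=0,\dots,L-1.$$

If $S=c_0\supset c_1\supset\dots\supset c_L$ are cells of successive levels, define

$$\tilde P(c_L|z)=\prod_{j=0}^{L-1}q\big(c_{j+1}\,\big|\,c_j,[z]_{p_j}\big). \tag{3}$$

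This is a probability distribution on the level-$L$ cells. It draws digit $j+1$ of the next state using only $p_j$ digits of $z$. The discrete operator is

$$T_LJ(x)=\min_{u\in C}\Big\{g([z]_{p_0})+\alpha\sum_c\tilde P(c|z)J(y_c)\Big\},\qquad z=(x,u). \tag{4}$$

The expression in braces depends on $z$ only through $[z]_{p_0}$. Thus the minimum is over finitely many values, and $T_LJ$ is constant on cells of level $p_0$.

### 2.5 Discretization Error Bound

**Lemma 2.1** *For every $z$, summing over cells of level $L$,*

$$\sum_c|\tilde P(c|z)-P(c|z)|\le\rho/2, \tag{5}$$

$$\Big|\sum_c\tilde P(c|z)J_*(y_c)-\int J_*\,dP(\cdot|z)\Big|\le\Lambda\Big(2^{-L}+K\sum_{j<L}2^{-j-p_j}\Big). \tag{6}$$

*Proof.* Let $\pi_j$ be the distribution obtained by drawing the first $j$ digits from the true law and the rest as in (3):

$$\pi_j(c_L)=P(c_j|z)\prod_{i=j}^{L-1}q\big(c_{i+1}\,\big|\,c_i,[z]_{p_i}\big).$$

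Then $\pi_0=\tilde P(\cdot|z)$ and $\pi_L(c)=P(c|z)$.

Fix $j$ and put $z'=[z]_{p_j}$. The identity $P(c'|z')=P(c|z')q(c'|c,z')$ holds even when $P(c|z')=0$. Therefore

$$|P(c'|z)-P(c|z)q(c'|c,z')|\le|P(c'|z)-P(c'|z')|+|P(c|z')-P(c|z)|\,q(c'|c,z').$$

Sum over the level-$j$ cells $c$ and their children $c'$. The later factors in $\pi_j$ and $\pi_{j+1}$ are the same and sum to one, so

$$\|\pi_{j+1}-\pi_j\|_1\le2\|P(\cdot|z)-P(\cdot|z')\|_1\le2K2^{-p_j}.$$

Since $p_j\ge L+b-j$, these bounds add up to at most $2K2^{-b}\le\rho/2$. This proves (5).

The distributions $\pi_j$ and $\pi_{j+1}$ give the same mass to every level-$j$ cell, and $J_*$ varies by at most $\Lambda2^{-j}$ on such a cell. Applying (1) cell by cell gives

$$\Big|\sum_c(\pi_{j+1}-\pi_j)(c)\,J_*(y_c)\Big|\le\Lambda K2^{-j-p_j}.$$

Sum over $j$, and add $\Lambda2^{-L}$ for replacing $y$ by $y_c$. This proves (6). ∎

The sum over $j$ in (6) is $L2^{-L-b}$ if $m=0$. It is $O(2^{-L})$ if $m\ge1$, because then $\theta<1$. So there is a constant $K'\ge K$ for which

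$$\tau_L=\begin{cases}K'L2^{-L},&m=0,\\K'2^{-L},&m\ge1\end{cases}$$

bounds the difference between $H(z)$ and the expression in braces in (4) at $J=J_*$. In particular,

$$\|T_LJ_*-J_*\|_\infty\le\tau_L. \tag{7}$$

By (5) and Assumption 2.2, any two distributions $\tilde P(\cdot|z)$ are within $2(1-\rho/2)$ of each other. Also, $T_LJ(x)-T_LJ'(x)$ lies between the minimum and the maximum over $z$ of $\alpha\sum_c\tilde P(c|z)(J-J')(y_c)$. Hence (1) gives

$$\|T_LJ-T_LJ'\|_Q\le(1-\rho/2)\|J-J'\|_Q. \tag{8}$$

## 3 Multigrid Successive Approximation

Assumptions 2.1 and 2.2 hold throughout this section.

### 3.1 Complexity of One Iteration

The matrix $\tilde P$ is never formed. Start from $V_L(z,c)=J(y_c)$, which does not depend on $z$, and put $p_L=0$. For $j=L-1,\dots,0$, compute

$$V_j(z,c)=\sum_{c'\text{ child of }c}q(c'|c,z)\,V_{j+1}\big([z]_{p_{j+1}},c'\big)$$

for every level-$j$ cell $c$ and every grid pair $z=[z]_{p_j}$. Since the $p_j$ are nonincreasing, $V_0([z]_{p_0},S)$ is the sum in (4).

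This recursion describes a layered Markov chain. Layer $j$ has $N2^{dp_j+nj}$ nodes, and each node has $2^n$ successors. If $m=0$, then $dp_j+nj=n(L+b)$. If $m\ge1$, then $dp_j+nj\le d(L+b+1)-mj/2$. Building the chain and applying $T_L$ once therefore takes $O(W_L)$ queries and operations, where

$$W_L=\begin{cases}L2^{nL},&m=0,\\2^{dL},&m\ge1.\end{cases}$$

### 3.2 Complexity of the Multigrid Algorithm

Let $s$ be the least integer with $(1-\rho/2)^s\le\frac14$. Let $L^*$ be the least depth with $\tau_{L^*}\le\rho\delta/13$. The algorithm is as follows.

1. Set $J^0=0$.
2. For $L=1,\dots,L^*$, compute $J^L=T_L^sJ^{L-1}$.
3. With $J=J^{L^*}$, output
$$\hat J=J+\frac{T_{L^*}J(0)-J(0)}{1-\alpha}.$$

The last step is the usual correction by a constant (compare [Odoni 69]).

**Theorem 3.1** *The algorithm is nonadaptive and satisfies $\|\hat J-J_*\|_\infty\le\epsilon$. Its total cost is $O(\delta^{-(n+m)})$ if $m\ge1$, and $O(\delta^{-n}\log^{n+1}\delta^{-1})$ if $m=0$. A policy attaining the minimum in $T_{L^*}J$ has cost within $\epsilon$ of $J_*$.*

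*Proof.* Let $e_L=\|J^L-J_*\|_Q$. By (7) and (8), an application of $T_L$ multiplies this error by at most $1-\rho/2$ and adds at most $2\tau_L$. Thus

$$e_L\le e_{L-1}/4+4\tau_L/\rho.$$

Using (2) and $\tau_{L-1}\le2\tau_L$, induction gives $e_L\le8\tau_L/\rho$ for $L\ge1$.

At the final depth, write $e=e_{L^*}$ and $\tau=\tau_{L^*}$. Then $J=J_*+\kappa+\xi$, where $\kappa$ is a constant and $\|\xi\|_\infty\le e/2$. By (7),

$$|T_{L^*}J(0)-J(0)+(1-\alpha)\kappa|\le\tau+e.$$

Consequently

$$\|\hat J-J_*\|_\infty\le\frac e2+\frac{\tau+e}{1-\alpha}\le\frac{13\tau}{\rho(1-\alpha)}\le\epsilon.$$

The expression minimized in $T_{L^*}J$ is within $\tau+e/2$ of $H+\alpha\kappa$. A minimizing policy $\mu$ therefore satisfies $H(x,\mu(x))-J_*(x)\le2\tau+e$. Summing this loss over discounted time gives at most $\epsilon$.

The total cost is $O(\sum_{L\le L^*}W_L)=O(W_{L^*})$. Finally, $2^{L^*}=O(\delta^{-1})$ if $m\ge1$, and $2^{L^*}=O(\delta^{-1}\log\delta^{-1})$ if $m=0$. ∎

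## 4 Lower Bound Results

The following bounds count only queries about $P$. They hold even if $g$ is known and density queries are also allowed.

**Theorem 4.1** *Under Assumptions 2.1–2.3, every deterministic algorithm needs the following numbers of queries in the worst case.*

- *(a) For all $n,m$: $\Omega(\delta^{-(n+m)})$, even if one query reveals the whole measure $P(\cdot|z)$.*
- *(b) For $n=1$, $m=0$ and the cell oracle: $\Omega(\delta^{-1}\log^2\delta^{-1})$.*
- *(c) For all $n$, $m=0$ and the cell oracle: $\Omega(\epsilon^{-n}\log^{n+1}\epsilon^{-1})$.*
- *(d) For $n=1$, $m=0$ and an oracle returning $P([0,y]\,|\,z)$ at arbitrary $y$: $\Omega(\epsilon^{-1}\log^2\epsilon^{-1}+\delta^{-1}\log\delta^{-1})$.*

### 4.1 The Adversary

We start from the instance of [Chow 88], namely $g(x,u)=x_1$ and $P(y|z)=1$. Its optimal cost is $x_1$ plus a constant.

Call a function $E(z,y)$, independent of the label, *admissible* if

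$$\int E(z,y)\,dy=0,\qquad |E|\le\tfrac12,$$

$$\|E(z,\cdot)-E(z',\cdot)\|_1\le|z-z'|,\qquad|E(z,y)-E(z,y')|\le|y-y'|.$$

Then $P'=1+E$ satisfies all our assumptions. Let $T'$ and $J_*'$ be its operator and optimal cost, and put

$$w(x)=\max_u\Big\{-\int y_1E(x,u,y)\,dy\Big\}.$$

**Lemma 4.2** *We have $\|J_*-J_*'\|_\infty\ge\frac14\|w\|_\infty$. If $w\ge0$, we also have*

$$\|J_*-J_*'\|_\infty\ge\frac1{8(1-\alpha)}\int w.$$

*Proof.* Since $T'J_*=J_*-\alpha w$, contraction gives $\alpha\|w\|_\infty\le2\|J_*-J_*'\|_\infty$. This proves the first claim.

For the second, let $D=J_*-J_*'-\alpha w$, and let $u$ attain the maximum in $w(x)$. Using this control in $T'J_*'(x)$, and then $P'\ge\frac12$, gives

$$D(x)\ge\alpha\int P'(y|x,u)\,(\alpha w+D)(y)\,dy\ge\frac{\alpha^2}2\int w+\alpha\inf D.$$

Take the infimum over $x$ and use $\alpha\ge\frac12$. ∎

Run an algorithm on the unperturbed instance, and suppose that it makes at most $M$ queries. We may pad the list to exactly $M\ge1$ queries. Call $E$ *invisible* if it changes none of the answers. An invisible $E$ leaves the output unchanged, even for an adaptive algorithm. So the algorithm is incorrect if some invisible admissible $E$ has $\|J_*-J_*'\|_\infty>2\epsilon$.

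*Proof of Theorem 4.1(a).* Let $\Delta(z)$ be the distance from $z$ to the queried pairs, ignoring labels. The function $E(z,y)=\Delta(z)(\frac12-y_1)$ is admissible and invisible, and $w(x)=\frac1{12}\max_u\Delta(x,u)$.

On at least half of $[0,1]^d$ we have $\Delta\ge\frac12(2M)^{-1/d}$. Hence $\int w\ge(2M)^{-1/d}/48$, and Lemma 4.2 forces $M=\Omega(\delta^{-d})$. ∎

### 4.2 Moving Mass Around the Queried Cells

From now on $m=0$. Labels play no role, and we write the cell queries as $(x_i,c_i)$.

Fix an integer $\ell\ge1$, and call the cells of side $4^{-\ell}$ *atoms*. Replace each queried cell smaller than an atom, and each point of a density query, by the atom containing it. Our perturbations will be multiples of a fixed positive profile inside each atom. If one has zero integral on an atom, it vanishes there, so the original query sees nothing either.

**Dipoles.** Let $0\le j<\ell$, and let $U$ be a union of atoms. For each cell $c$ of side $4^{-j}$, take its first and last quarters in the direction $y_1$. Let $c^-$ and $c^+$ be the parts of these quarters outside $U$, and put

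$$\lambda_c=\min(|c^-|,|c^+|)\ge|c|/4-|U\cap c|.$$

Define $\psi_{j,U}$ to be $\lambda_c/|c^-|$ on $c^-$, to be $-\lambda_c/|c^+|$ on $c^+$, and to be zero elsewhere. It is constant on atoms, vanishes on $U$, and is bounded by 1 in absolute value.

Suppose that $R\ge0$ and

$$\int_{c^\pm}R=|c^\pm|\quad\text{for every cell }c\text{ of side }4^{-j}. \tag{9}$$

Then $\psi_{j,U}R$ moves mass $\lambda_c$ from $c^+$ to $c^-$, over a distance of at least $4^{-j}/2$. Thus it has zero integral on each $c$, and

$$-\int y_1\,\psi_{j,U}R\,dy\ge\frac{4^{-j}}2\Big(\frac14-|U|\Big)_+. \tag{10}$$

**Counting.** A cell of side $\sigma$ obstructs little in total over the coarser scales. Since $\sigma$ is a power of 2,

$$\sum_{j:\ \sigma<4^{-j}}(4^j\sigma)^n\le\tfrac43\,2^{-n}. \tag{11}$$

**Smoothing.** Put $\beta(y)=\prod_{i=1}^n4^{\ell+1}\operatorname{dist}(y_i,4^{-\ell}\mathbb Z)$. This function is at most $2^n$. On each atom it has mean one, is symmetric about the center, and vanishes on the boundary.

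If $f$ is constant on atoms, then $\beta f$ has the same integral as $f$ on each atom, the same $L^1$ norm, and the same first moment. It is Lipschitz with constant $n2^{n-1}4^{\ell+1}\|f\|_\infty$.

### 4.3 Lower Bound Example in One Dimension

We need $\ell$ scales to contribute to $\int w$ at once. Simply adding them could multiply the Lipschitz constant by $\ell$. A product avoids this loss.

**Lemma 4.3** *Let $n=1$ and $M\le\ell16^\ell/8$. There is an invisible admissible $E$ with $w\ge0$ and $\int w\ge\ell16^{-\ell}/96$.*

*Proof.* For $0\le j<\ell$, call the cells of length $4^j16^{-\ell}$ on the $x$-axis *blocks of stage $j$*. For such a block $I$, put

$$U_I=\bigcup\{c_i:\ x_i\in I,\ |c_i|<4^{-j}\},\qquad\psi_I=\psi_{j,U_I}.$$

Let $\varphi_I(x)$ be the distance to the nearer endpoint of $I$ for $x\in I$, and zero otherwise. If $I'\supsetneq I$ is a block, then $\varphi_{I'}$ has a constant slope $\sigma_{I',I}=\pm1$ on $I$. Define

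$$R_I=\prod_{I'\supsetneq I}(1+\sigma_{I',I}\psi_{I'})=1+\sum_{I'\supsetneq I}\sigma_{I',I}\,\psi_{I'}R_{I'}. \tag{12}$$

The second equality follows by telescoping. Note that $0\le R_I\le2^{\ell-1-j}$.

Let $\mathcal A_I$ be the algebra of sets generated by the cells of length $4^{-j}$ and the $c_i$ with $x_i\in I$. We claim that

$$R_I\text{ satisfies (9) for }U=U_I,\quad\text{and}\quad\int_G\psi_IR_I=0\ \text{ for all }G\in\mathcal A_I. \tag{13}$$

We use downward induction on $j$. For $I'\supsetneq I$, the algebra $\mathcal A_{I'}$ contains $U_I$ and all cells of length $4^{-j-1}$. It therefore contains the sets $c^\pm$ that define $\psi_I$. The induction hypothesis and (12) give (9).

It follows that $\psi_IR_I$ has zero integral on each $c\setminus U_I$, and it vanishes on $U_I$. Every set in $\mathcal A_I$ is a union of sets $c\setminus U_I$ and a subset of $U_I$. This proves (13).

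Now set

$$E_0(x,y)=\sum_I\varphi_I(x)\psi_I(y)R_I(y),\qquad E=\tfrac12\beta E_0.$$

At $x_i$, only blocks containing $x_i$ contribute. So (13) shows that $E$ is invisible and has integral zero in $y$.

Except at finitely many $x$,

$$\partial_xE_0(x,\cdot)=\prod_{I\ni x}\big(1+\varphi_I'(x)\psi_I\big)-1.$$

The product is nonnegative, and its integral is one by (13). Hence $\|\partial_xE\|_1\le1$. Moreover,

$$|E_0|\le\sum_{j<\ell}\tfrac12\,4^j16^{-\ell}\,2^{\ell-1-j}\le4^{-\ell-1}.$$

The smoothing bounds now show that $E$ is admissible.

By (10) we have $w\ge0$. Since $\int\varphi_I=|I|^2/4$,

$$\int w\ge\frac{16^{-\ell}}{16}\sum_I|I|\Big(\frac14-|U_I|\Big).$$

Here $\sum_I|I|=\ell$. Each query belongs to one block of each stage, so (11) gives

$$\sum_I|I|\,|U_I|\le\tfrac23M16^{-\ell}\le\ell/12.$$

The stated bound follows. ∎

*Proof of Theorem 4.1(b).* Take the largest $\ell$ with $\ell16^{-\ell}>1536\,\delta$. Then $\ell=\Theta(\log\delta^{-1})$ and $16^\ell=\Theta(\delta^{-1}\log\delta^{-1})$. By Lemmas 4.2 and 4.3, a correct algorithm has $M>\ell16^\ell/8$. ∎

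### 4.4 Lower Bound Example in Higher Dimensions

*Proof of Theorem 4.1(c).* Suppose that $M\le\ell16^{n\ell}/8$. For $0\le j<\ell$ and a point $x_0\in S$, put $r_j=4^j16^{-\ell}$ and

$$U_j=\bigcup\{c_i:\ |x_i-x_0|<r_j,\ \operatorname{side}(c_i)<4^{-j}\}.$$

By (11), the average of $\sum_j|U_j|$ over $x_0\in S$ is at most $\frac43M16^{-n\ell}\le\ell/6$. Fix an $x_0$ for which the sum is at most $\ell/6$. Define

$$\varphi_j(x)=\min\{\tfrac34r_j,\ (r_j-|x-x_0|)_+\},\qquad E(x,y)=\frac{\beta(y)}{n2^n}\sum_j\varphi_j(x)\psi_{j,U_j}(y).$$

The $\varphi_j$ vary on disjoint annuli, and $\sum_j\varphi_j\le4^{-\ell-1}$. Thus $E$ is admissible.

If $\varphi_j(x_i)\ne0$, then either $c_i\subset U_j$ or $c_i$ is a union of cells of side $4^{-j}$. Thus $E$ is invisible.

Finally, (10) with $R=1$ gives

$$w(x_0)\ge\frac{3\cdot16^{-\ell}}{8n2^n}\Big(\frac\ell4-\frac\ell6\Big)=\frac{\ell16^{-\ell}}{32\,n2^n}.$$

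Take the largest $\ell$ for which the right side exceeds $8\epsilon$. Lemma 4.2 then forces $M>\ell16^{n\ell}/8=\Omega(\epsilon^{-n}\log^{n+1}\epsilon^{-1})$. ∎

### 4.5 Arbitrary Values of the Distribution Function

Let $n=1$, and write the queries as $(x_i,y_i)$. An interval $[0,y_i]$ consists of at most $2\ell$ cells that are unions of atoms, together with part of the atom containing $y_i$. So Lemma 4.3 applies whenever $(2\ell+1)M\le\ell16^\ell/8$. With $\ell$ chosen as in part (b), this gives $M=\Omega(\delta^{-1}\log\delta^{-1})$.

The other term in Theorem 4.1(d) follows from Lemma 4.2 and the next lemma.

**Lemma 4.4** *For large $M$, there is an admissible $E$ such that*

$$\int_0^{y_i}E(x_i,y)\,dy=E(x_i,y_i)=0\quad\text{for all }i,$$

*and $\|w\|_\infty=\Omega(M^{-1}\log^2M)$.*

*Proof.* We construct a peak in $x$, and cancel it at the queries by changes confined to a few values of $y$.

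*Step 1: a window with few queries.* Put $B=\lceil M^{1/4}\rceil$. Divide the $x$-axis into $\lceil8M/B\rceil$ equal windows, of length $h=\Theta(M^{-3/4})$. Choose a window whose interior contains at most $Mh\le B/8$ queries.

Each of these queries *marks* the indices $k-1$ and $k$ of an interval $[(k-1)/B,k/B]$ containing $y_i$. At most $B/4$ indices are marked. For each marked $k$, the $x_i$ that mark it cut the window into intervals, which we call the *gaps of $k$*. Counting the gaps of different indices separately, there are at most $4Mh$ gaps.

*Step 2: the center of the peak.* Let $x_0$ be a point that is not an endpoint of a gap. For a gap $G$, let $s\le t$ be the distances from $x_0$ to its endpoints. Put $G^*=(s,t)$ if $x_0\notin G$, and $G^*=(s/2,t)$ if $x_0\in G$. Define

$$\mathcal E(x_0)=\sum_G\frac1{|G^*|}\Big(\int_{G^*}\frac{dr}r\Big)^2.$$

The term for $G$ equals $|G|^{-1}\log^2(1+|G|/s)$ if $x_0\notin G$. It is at most $4|G|^{-1}\log^2(2|G|/s)$ if $x_0\in G$. Its integral over $x_0$ is therefore at most

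$$C_0=2\int_0^\infty\log^2(1+1/s)\,ds+8\int_0^{1/2}\log^2(2/s)\,ds<\infty.$$

We may thus fix $x_0$ in the middle third of the window with $\mathcal E(x_0)\le12C_0M$.

*Step 3: the slope of the peak.* Put $r_0=M^{-7/8}$. Let $v_0(r)=1/r$ on $[r_0,h/3]$, and $v_0=0$ elsewhere. Its integral is $\Gamma=\Theta(\log M)$. For $v\ge0$, define

$$\Phi v(r)=\sum_{G:\ r\in G^*}\frac1{|G^*|}\int_{G^*}v.$$

Then $\int v_0\,\Phi v_0\le12C_0M$. Set

$$\lambda=24C_0M/\Gamma,\qquad Z=\{r\in[r_0,h/3]:\Phi v_0(r)\le\lambda\},\qquad v=v_0\mathbf 1_Z.$$

Markov's inequality gives $\int v\ge\Gamma/2$. The set $Z$ is closed, because the intervals $G^*$ are open.

On $Z$ we have $\Phi v\le\lambda$. If $r\notin Z$, any interval that contains $r$ and meets $Z$ contains the nearest point of $Z$ on the left or on the right of $r$. Hence

$$\Phi v\le2\lambda\quad\text{everywhere}. \tag{14}$$

This is the familiar weak maximum principle argument of potential theory.

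*Step 4: the perturbation.* Define

$$f(x)=\frac1{8\lambda}\int_{|x-x_0|}^\infty v(r)\,dr.$$

This function vanishes outside the interior of the window. Its maximum is $f(x_0)=\Theta(M^{-1}\log^2M)$, and $|f'|\le1/(8\lambda r_0)\le\frac14$ for large $M$.

For unmarked $k$, put $f_k=0$. For marked $k$, let $f_k$ vanish outside the window and agree with $f$ at the endpoints of each gap $G$ of $k$. Within $G$, let it be linear on the subinterval of length $|G^*|$ adjacent to the endpoint farther from $x_0$, and constant on the rest.

The distances from $x_0$ to the interior points of that subinterval form $G^*$. The change of $f_k$ across it is at most $(8\lambda)^{-1}\int_{G^*}v$ in absolute value. So (14) gives

$$\sum_k|f_k'|\le\tfrac14\quad\text{almost everywhere}.$$

Put $a_0=a_B=0$, and $a_k=f-f_k$ for $0<k<B$. For $(k-1)/B\le y\le k/B$, set

$$E(x,y)=4B^2\big(a_k(x)-a_{k-1}(x)\big)\operatorname{dist}(y,B^{-1}\mathbb Z).$$

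Then $\int_0^{k/B}E(x,y)\,dy=a_k(x)$. At each query, the two adjacent functions $a_k$ vanish, so $E$ is invisible. Also,

$$\|\partial_xE\|_1=\sum_k|a_k'-a_{k-1}'|\le2|f'|+2\sum_k|f_k'|\le1.$$

Both $|E|$ and its Lipschitz constant in $y$ are $O(B^2f(x_0))=o(1)$. Thus $E$ is admissible.

Integration by parts gives $w(x_0)=B^{-1}\sum_ka_k(x_0)$. Every term is nonnegative, and at least $B/2$ terms equal $f(x_0)$. Hence $w(x_0)\ge f(x_0)/2$. ∎

## 5 Extensions and Summary

The sparse model is also useful when only the density is available.

**Corollary 5.1** *Suppose that Assumptions 2.1–2.3 hold, and fix $\delta_0$ small. One can preprocess $P$ with $O(\delta_0^{-(2n+m)})$ density queries and operations so that any later problem with the same dynamics, any $K$-Lipschitz cost, and $(1-\alpha)\epsilon\ge\delta_0$ is solved within the cost bounds of Theorem 3.1.*

*Proof.* Choose a dyadic mesh $h=\Theta(\delta_0)$, with a sufficiently small constant. At each grid pair $z$, sample the density on the grid, extend it to be constant on cells, and normalize. The error is at most $2Kh$ in $L^1$. Store all cell sums, and interpolate multilinearly in $z$.

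The resulting law is within $3Kh$ of $P$. It satisfies Assumptions 2.1 and 2.2 with constants $5dK$ and $\rho/2$, and each of its cell probabilities costs $O(1)$ operations. By (1) and (2), its optimal cost differs from $J_*$ by at most $3K^2h/(2\rho(1-\alpha))\le\epsilon/2$. Apply Theorem 3.1 with accuracy $\epsilon/2$. ∎

The table collects the results for deterministic algorithms under the Lipschitz and mixing assumptions, with $\delta=(1-\alpha)\epsilon$. The density column is from [Chow 88], [Chow 89] and [Chow 91]; the last two assume that the density is pointwise Lipschitz in all variables. The other columns are Theorems 3.1 and 4.1.

| Problem | Density values | Cell probabilities, upper bound | Cell probabilities, lower bound |
|---|---|---|---|
| $m\ge1$ | $\delta^{-(2n+m)}$ | $\delta^{-(n+m)}$ | $\delta^{-(n+m)}$ |
| $n=1,\ m=0$ | $\delta^{-2}$ | $\delta^{-1}\log^2\delta^{-1}$ | $\delta^{-1}\log^2\delta^{-1}$ |
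| $n\ge2,\ m=0$ | $\delta^{-2n}$ | $\delta^{-n}\log^{n+1}\delta^{-1}$ | $\delta^{-n}+\epsilon^{-n}\log^{n+1}\epsilon^{-1}$ |

The first two rows are tight jointly in $\alpha$ and $\epsilon$. In the first, seeing an entire transition law in one query would not improve the order. The third row is tight for each fixed $\alpha$, but a logarithmic gap remains as $\alpha\uparrow1$.

For $n=1$, $m=0$ and arbitrary values of the distribution function, the complexity is $\Theta(\epsilon^{-1}\log^2\epsilon^{-1})$ for fixed $\alpha$. Uniformly in $\alpha$, our bounds for that oracle differ by at most a factor of order $\log\delta^{-1}$. We have not determined the logarithmic factors in these two joint limits.
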